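# On the Existence of Stationary Stabilizing Policies for LQG Teams with Fixed Modes and No Observation Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta, Yüksel, Başar and Langbort proved that finite-horizon LQG teams whose agents neither share nor recall observations have optimal strategies. Those agents still share a clock. We ask whether they need it to stabilize a time-invariant plant with nondegenerate Gaussian noises. Assuming that zero is not a decentralized fixed mode, we show that stationary memoryless strategies can make the state geometrically ergodic if and only if a determinant condition holds. Unstable fixed modes are allowed. Under an additional nonresonance assumption, the same condition characterizes finiteness of the average quadratic cost, and when it holds the steady-state cost has a minimizer among stationary behavioral strategies. The noise is essential. We give a two-agent plant that stationary strategies make geometrically ergodic, although its noise-free version has unbounded trajectories under every pair of deterministic stationary strategies.

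## 1. Introduction

In a team with *no observation sharing*, each action is a function of the agent's current observation alone. For LQG teams of this kind, optimal strategies exist on every finite horizon [1, Theorem 6.1]. The function may change from one time step to the next, so one piece of information remains common to all agents: they know what time it is.

There is reason to think that a team needs this information. A decentralized plant can have *fixed modes*, which are eigenvalues that no linear time-invariant local controllers can move, whatever their order. An unstable fixed mode also survives in the linearization of any smooth stationary feedback. The classical remedy is a schedule, under which one agent signals through the plant and another acts on the signal at an agreed time.

In this paper, we remove the clock as well. Each agent applies one fixed function to its current observation. Our results are as follows.

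1. Suppose that zero is not a fixed mode. Then stationary strategies can make the state geometrically ergodic exactly when each irreducible block of the plant can be made to contract volume by a static gain. If this condition fails, the state escapes to infinity in probability even with a clock.
2. Suppose also that the team is nonresonant, a condition that restricts only the eigenvalues that are not fixed. Then the optimal costs of [1] grow at most linearly in the horizon exactly when stationary strategies achieve finite average cost.
3. The noise-free analogue of the first statement is false, even for a plant whose only fixed mode is stable. The obstruction comes from a polynomial with coefficients 0 and 1.

### 1.1. Previous Work

Signaling through the plant goes back to Witsenhausen [2]. The finite-horizon existence theory of [1] was extended in [3]; see [4] for a survey.

Fixed modes were introduced by Wang and Davison [5]. Signaling and time-varying controllers that overcome them were developed in [6, 7, 8], and they rely on a common time base. For a single agent, time-varying memoryless linear feedback was studied by Aeyels and Willems [9], Leonov [10], and Artstein and Weiss [11]. The last paper characterizes when such feedback can drive a single-input single-output plant to zero, and it is the closest antecedent of our determinant condition. Stabilization by a constant linear gain was recently shown to be NP-hard [12, 13].

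We borrow several ideas. Lemma 4.1 is a multichannel form of a controllability theorem of Evans and Murthy [14]. The proof of Lemma 4.2 sends a fast direction into a slow subspace, as in work on the lower spectral radius [15]. The converse combines a volume argument of the kind used in data-rate theorems [16] with Nash's Fourier argument [17]. Recovering a common clock by randomization is a theme of self-stabilizing distributed algorithms [18], where the processors do have memory. The passage to deterministic strategies is an approximate purification in the spirit of [19].

### 1.2. Outline of the paper

Section 2 formulates the problem and states the results. Section 3 proves necessity. Sections 4 and 5 construct stationary strategies for one block, and Section 6 treats the whole team. Section 7 contains the examples, and Section 8 concludes. The technical lemmas are proved in the appendices.

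### 1.3. Notation

We write $|\cdot|$ for the Euclidean norm. Unindexed $C$ and $c$ are positive constants that may change from line to line. The symbol $\sigma$ denotes the unit delay, and also the corresponding formal variable.

## 2. Problem Formulation

Consider an $N$-agent team with state and observations
$$\mathbf X_{t+1}=A\mathbf X_t+\sum_{i=1}^N B^i\mathbf U^i_t+\mathbf W_t,\qquad \mathbf Y^i_t=C^i\mathbf X_t+\mathbf V^i_t,\qquad t\ge0 .$$
The initial state and the noises are mutually independent Gaussian vectors. The noises have mean zero and time-invariant positive definite covariances. The stage cost is $x^{\mathsf T}Qx+\sum_i(u^i)^{\mathsf T}R^iu^i$, where $Q$ and the $R^i$ are positive definite.

### 2.1. Information Structures and Strategies of the Agents

A *behavioral strategy* of Agent $i$ is a sequence of kernels $\pi^i_t(du^i|y^i_t)$. Randomizations are independent across agents and times. The strategy is *deterministic* if its kernels are Borel maps, and *stationary* if they do not depend on $t$.

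Let $J_T^\star$ be the least expected total cost over $T$ steps, which is attained by [1]. Under stationary strategies the state is a Markov chain with a positive transition density, so it has at most one invariant probability measure. The *steady-state cost* is the expected stage cost under that measure, or $+\infty$ if there is none.

### 2.2. Assumptions and Main Results

For static gains $K=(K^1,\dots,K^N)$, put $A_K=A+\sum_iB^iK^iC^i$. A *fixed mode* is a number that is an eigenvalue of every $A_K$.

**Assumption 2.1.** Zero is not a fixed mode. This holds, for instance, if $A$ is invertible.

Choose a maximal chain $0=S_0\subsetneq S_1\subsetneq\cdots$ of subspaces invariant under every $A_K$. We call the quotients $S_j/S_{j-1}$ *blocks*. By the Jordan–Hölder theorem they do not depend on the chain, up to order and isomorphism.

**Definition 2.2 (Condition V).** The team satisfies Condition **V** if, for each block, some $A_K$ induces on it a map whose determinant has modulus less than 1.

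This determinant is affine in each entry of $K$, so it has a real zero unless it is constant. Thus Condition **V** fails exactly when some block has a constant determinant of modulus at least 1.

**Definition 2.3 (Nonresonance).** The team is *nonresonant* if, for almost every $K$, no ratio of two distinct eigenvalues of $A_K$, neither of them a fixed mode, is a root of unity.

By taking resultants, it suffices that one $A_K$ be invertible and have no two distinct eigenvalues whose ratio is a root of unity.

**Theorem 2.4.**

1. *If Condition **V** fails, then under any behavioral strategies $\mathbb P\{|\mathbf X_t|\le R\}\to0$ for every $R$, and $\mathbb E|\mathbf X_t|^2\ge ct$. No stationary strategies admit an invariant probability measure.*
2. *If Assumption 2.1 and Condition **V** hold, there are deterministic stationary strategies with $|\gamma^i(y)|\le C(1+|y|)$ under which the state is geometrically ergodic and $\sup_t\mathbb E|\mathbf X_t|^s<\infty$ for some $s>0$. If the team is also nonresonant, $s$ may be prescribed arbitrarily.*

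**Theorem 2.5.** *For a nonresonant team satisfying Assumption 2.1, the following are equivalent:*

1. *$\sup_TJ_T^\star/T<\infty$;*
2. *Condition **V** holds;*
3. *some deterministic stationary strategies have finite long-run average cost.*

*In this case the steady-state cost attains a finite minimum over stationary behavioral strategies.*

**Theorem 2.6.** *There is a two-agent plant that satisfies Assumption 2.1 and Condition **V**, whose only fixed mode lies inside the unit disc, and for which*
$$x_{t+1}=Ax_t+B^1\gamma^1(C^1x_t)+B^2\gamma^2(C^2x_t)$$
*has an unbounded trajectory for every pair of Borel maps $\gamma^1,\gamma^2$.*

### 2.3. Solution Approach and the Proof Program

If $S$ is invariant under every $A_K$, then for each $i$ either $C^iS=0$ or $\operatorname{im}B^i\subset S$. Discard agents with $B^i=0$, and assign Agent $i$ to the first block $j$ for which $\operatorname{im}B^i\subset S_j$. In coordinates adapted to the chain, this agent drives only blocks with index at most $j$ and observes only blocks with index at least $j$. Hence the blocks above $j$ evolve autonomously and enter block $j$ as exogenous disturbances.

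For a single block, the construction has four steps.

1. We find periodic gains that would stabilize the block if a clock were available.
2. An agent who does not recognize its observation applies a very large input, which we term a *call*. This places the state near one of finitely many reference trajectories, from which the agents read the time and apply the periodic gains.
3. We show that the state cannot keep growing while imitating the references. Growth therefore exposes itself to some agent.
4. The state can, however, imitate the references without growing or decaying. Rare random calls end such episodes.

Finally, the observation noise replaces the agents' randomization.

## 3. Necessity of Condition V

**Lemma 3.1.** *Suppose that $|\det A_K|\ge1$ for all $K$. For any Borel maps $\gamma^i$, the map $x\mapsto Ax+\sum_iB^i\gamma^i(C^ix)$ is a bijection that multiplies Lebesgue measure by $|\det A|$.*

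*Proof.* The determinant is constant in $K$. Put $D^{ij}=C^iA^{-1}B^j$, and draw an edge $j\to i$ when $D^{ij}\ne0$. This graph has no cycles or loops. Otherwise, take a shortest one, put generic rank-one gains on it and zero gains elsewhere. Then $\det A_K/\det A$ equals 1 plus or minus a nonzero product, a contradiction.

Since $D^{ii}=0$, the map $x\mapsto x+A^{-1}B^i\gamma^i(C^ix)$ translates each fiber of $C^i$ within itself. It is therefore a measure-preserving bijection. Compose these maps, applying $i$ before $j$ whenever $D^{ij}\ne0$. Each $C^ix$ is still unchanged when it is used, so the composition is $x\mapsto x+\sum_iA^{-1}B^i\gamma^i(C^ix)$. Now apply $A$. ∎

*Proof of Theorem 2.4, Part 1.* Take a block that violates Condition **V**, and let $n$ be its dimension. Condition on the initial state, the observation noises, the randomizations, and the process noises of the higher blocks. By Lemma 3.1, each step of the block is then a bijection that scales volume by a factor at least 1, followed by the addition of independent Gaussian noise with a fixed positive definite covariance.

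Let $a_t$ be the squared $L^2$ norm of the conditional density at time $t\ge1$. These numbers are uniformly bounded, and the bijection does not increase the norm. If a probability density $f$ has $\|f\|_2^2=a$, then $|\hat f|\le1$, so at most half of $\int|\hat f|^2$ comes from a ball of radius $ca^{1/n}$ about the origin. Gaussian convolution therefore reduces $a$ to at most $\frac a2(1+e^{-ca^{2/n}})$.

It follows that $a_{t+1}^{-2/n}\ge a_t^{-2/n}+c$, and so $a_t\le Ct^{-n/2}$. By the Cauchy–Schwarz inequality,
$$\mathbb P\{|\mathbf X_t|\le R\}\le C(R^2/t)^{n/4}.$$
This bound holds for every initial law and implies all three claims. ∎

## 4. Auxiliary Results for a Single Block

Let Assumption 2.1 and Condition **V** hold, and fix a block of dimension $n$. Its agents first apply a static gain. Writing $A$ for the resulting matrix on the block, we may assume that
$$0<|\det A|<1.\tag{4.1}$$

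### 4.1. Channels and Slots

A *channel* is a pair consisting of a nonzero column of an agent's input matrix and a nonzero row of the same agent's output matrix, both taken on the block. Each channel reads one coordinate of the observation and adds a scalar to one coordinate of the action.

If there are no channels, then $A$ is irreducible. Its eigenvalues have a common modulus, and the block is stable by (4.1). Otherwise, list the channels as $(b_i,c_i)$, $1\le i\le M$, and consider
$$x_{t+1}=Ax_t+\sum_ib_iu_{i,t}+w_t,\qquad \tilde y_{i,t}=c_ix_t+v_{i,t}.\tag{4.2}$$
The disturbances are now deterministic, of size $d_t=|w_t|+\max_i|v_{i,t}|$. We put $y_{i,t}=c_ix_t$.

Since the block is irreducible, it is jointly controllable and observable. Draw an edge $j\to i$ of delay $\tau\ge1$ when $c_iA^{\tau-1}b_j\ne0$. This graph is strongly connected. Indeed, the vectors $A^kb_l$, with $l$ equal to or reachable from $j$, span a nonzero invariant subspace. This is the whole block, so no $c_i$ annihilates it.

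Let $r$ be the greatest common divisor of the delays of closed walks. There are phases $\varphi_i\in\mathbb Z/r\mathbb Z$ such that each walk from $j$ to $i$ has delay congruent to $\varphi_i-\varphi_j$, and all large delays in that class occur. Put
$$\mathcal V_j=\operatorname{span}\{A^{\tau-1}b_i:\ \tau\ge1,\ \varphi_i+\tau\equiv j\},\qquad j\in\mathbb Z/r\mathbb Z.$$
Then $A\mathcal V_j=\mathcal V_{j+1}$, and $c_i\mathcal V_j=0$ unless $j\equiv\varphi_i$. By controllability these spaces span the block, and by observability their sum is direct. Also, $|\det(A^r|_{\mathcal V_0})|=|\det A|$.

Thus (4.2) splits into $r$ decoupled systems that are time shifts of one another. For stationary strategies it suffices to treat one of them, started at an arbitrary time. From now on $x_t\in\mathcal V_t$, and channel $i$ acts only at times $t\equiv\varphi_i$. We call such a pair $(i,t)$ a *slot*.

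A *trajectory* is a solution with zero disturbances. It is *free* if its inputs vanish. We fix a countable field $\mathbb F\subset\mathbb R$ containing the entries of all the matrices of the plant and of the block.

### 4.2. Stabilization with a Clock

**Lemma 4.1.** *Given nonzero $x\in\mathcal V_{t_0}$ and nonzero $x'\in\mathcal V_0$, some feedback $u_{i,t}=k_{i,t}y_{i,t}$ steers $x$ at time $t_0$ to $x'$ at a later time divisible by $r$.*

*Proof.* See Appendix A. ∎

**Lemma 4.2.** *There are periodic gains $k_{i,t}$ for which $u_{i,t}=k_{i,t}y_{i,t}$ is exponentially stabilizing.*

*Proof.* See Appendix B. ∎

Fix such gains.

### 4.3. Reference Trajectories

Let $G_{ij}(z)=c_i(zI-A)^{-1}b_j$. Choose real numbers $\rho,\bar u_1,\dots,\bar u_M$ algebraically independent over $\mathbb F$. Take $\rho<1$ so close to 1 that the transition matrices of the periodic closed loop are $O(\rho^{t-t'})$.

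Put $\bar y=G(\rho)\bar u$, which has no zero entry. The *spiral* is the trajectory whose inputs and outputs are $\rho^t\bar u_i$ and $\rho^t\bar y_i$. On it, each channel can read the time from its output.

Let $\mathcal H\subset\mathbb R$ be finite and linearly independent over $\mathbb F(\rho,\bar u)$. A trajectory defined for all $t\in\mathbb Z$ is an *imitation* if, at each slot,
$$(u_{i,t},y_{i,t})\in\{(0,0)\}\cup\{\eta\rho^a(\bar u_i,\bar y_i):\ \eta\in\mathcal H,\ a\in\mathbb Z,\ a\equiv\varphi_i\}.$$
No channel can detect an imitation. The next lemma shows that this does not permit growth.

**Lemma 4.3.** *There is a positive multiple $P$ of $r$ such that every imitation satisfies $|y_{i,t+P}|\le|y_{i,t}|$ at every slot.*

*Proof.* See Appendix C. ∎

We also need trajectories that lead from a call to a multiple of the spiral.

**Lemma 4.4.** *There are nonzero numbers $a_1,\dots,a_M$, an integer $T_1$, and finitely many trajectories $(X^\alpha,U^\alpha,Y^\alpha)$, called scripts, with the following properties.*

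1. *Each script starts from the zero state at a time in $\{0,\dots,r-1\}$. For each such time and each nonempty set $I$ of channels acting then, some script starts at that time with input $a_i$ for $i\in I$ and $0$ otherwise.*
2. *From time $T_1$ on, script $\alpha$ is $\eta_\alpha$ times the spiral, where the $\eta_\alpha$ are algebraically independent over $\mathbb F(\rho,\bar u)$. Each value $Y^\alpha_{i,t}$ with $t\ge T_1$ occurs only once among the outputs of channel $i$ in all the scripts.*
3. *After the starting time, $U^\alpha_{i,t}=0$ whenever $Y^\alpha_{i,t}=0$.*

*If the team is nonresonant, then $r=1$, and the scripts can be chosen with Properties 1 and 2 and the following in place of Property 3.*

3′. *Equal nonzero outputs of a channel come with equal inputs. Where $Y^\alpha_{i,t}=0$, the input is $0$ or $a_i$. For $t\ge1$, every assignment of these two values to the zero-output slots at time $t$ is realized by a script that agrees with $\alpha$ before $t$.*

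*Proof.* See Appendix D. ∎

## 5. Existence of Stationary Strategies for a Single Block

**Proposition 5.1.** *For some $s>0$, and for any prescribed $s>0$ if the team is nonresonant, the channels have stationary behavioral strategies with $|u_{i,t}|\le C|\tilde y_{i,t}|$ such that*
$$\mathbb E|x_t|^s\le C\theta^t|x_0|^s+C\sum_{t'<t}\theta^{t-t'}d_{t'}^s\tag{5.1}$$
*for all initial states and disturbances, where $0<\theta<1$.*

### 5.1. Construction of the Strategies

In the general case, use scripts with Property 3 and set $p_c=1/2$. Let $D\ge2$ bound the number of times a nonzero value occurs among the script outputs of one channel, and set $p_0=\frac12D^{-MT_1}$. In the nonresonant case, use scripts with Property 3′ and set $p_c=p_0=1$.

Fix an integer $\ell\ge6/p_0$. Fix $\lambda>0$ transcendental over the field generated by all the preceding data. For a large integer $m$, put
$$\Lambda=\lambda\rho^{-rm},\qquad \epsilon=\Lambda^{-1/4},\qquad T_2=\ell rm .$$
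Thus $\rho^{T_2}$ is comparable to $\Lambda^{-\ell}$. Until $m$ is fixed, constants do not depend on it.

For $k\in\mathbb Z$, $t<T_2$ and $Y^\alpha_{i,t}\ne0$, channel $i$ has a *window of level $k$*. This is the interval with center $\Lambda^kY^\alpha_{i,t}$ and half-width $\epsilon\Lambda^k|Y^\alpha_{i,t}|$. It carries the *instruction*
$$u=\begin{cases}\Lambda^kU^\alpha_{i,t},&t<T_1,\\ \Lambda^kU^\alpha_{i,t}+k_{i,t}(\tilde y-\Lambda^kY^\alpha_{i,t}),&t\ge T_1.\end{cases}$$
Every instruction satisfies $|u|\le C|\tilde y|$ on its window.

For large $m$, two windows of a channel are disjoint unless they have the same level and center. To see this, note that centers of level $k$ have modulus between $c\Lambda^{k-\ell}$ and $C\Lambda^k$, so only levels differing by at most $\ell$ matter. The ratio of two such centers lies in a fixed finite union of cosets of $\rho^{\mathbb Z}$. It is therefore equal to 1 or bounded away from 1. Equality forces equal levels, by the choice of $\lambda$.

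A window may carry up to $D$ instructions. It carries only one if it comes from a time $t\ge T_1$, or if we are in the nonresonant case.

The *level* of a number $\tilde y\ne0$ is the integer $k$ with $\Lambda^{k-3/2}\le|\tilde y|<\Lambda^{k-1/2}$. A *call of level $k$* is the input $a_i\Lambda^k$. Let $q>0$ be small. On observing $0$, a channel applies $0$. On observing a number $\tilde y$ of level $k$, it acts as follows.

- With probability $q$, it makes a *forced* call of level $k+3$.
- Otherwise, if $\tilde y$ lies in a window, it executes one of the window's instructions, chosen uniformly.
- Otherwise, it makes a call of level $k$ with probability $p_c$, and applies $0$ with probability $1-p_c$.

This strategy is stationary and commutes with multiplication by $\Lambda$. It satisfies $|u|\le C\Lambda^{9/2}|\tilde y|$, and unforced actions satisfy $|u|\le C\Lambda^{3/2}|\tilde y|$.

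A time is *quiet* if no channel observes a number of level at least 0 outside its windows, and no forced call of level at least 0 is made.

**Lemma 5.2.** *Let $m$ be large. Suppose that the initial state has norm at most $\Lambda^{-0.8}$, and that all times before $t$ are quiet and have disturbances at most $\Lambda^{-\ell-1}$. Then $|x_t|\le\Lambda^{-0.6}$.*

*Proof.* See Appendix E. ∎

### 5.2. Proof of Proposition 5.1

We divide time into rounds of length at most $L$, and count time from the start of a round. Suppose first that
$$\Lambda^{-1.8}<|x_0|\le\Lambda^{-0.8},\qquad d_t\le\Lambda^{-\ell-1}\quad(t<L).\tag{5.2}$$
We construct a stopping time $1\le\tau\le L$ with $\mathbb E|x_\tau|^s\le\theta_0|x_0|^s$, where $\theta_0<1$.

*Step 1: (Waiting)* End the round if $|x_t|\le\Lambda^{-2}$, or if a time limit $L_1$ is reached. If a time that is not quiet comes first, go to Step 2. By Lemma 5.2, the state has norm at most $\Lambda^{-0.6}$ up to that point.

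The time limit is unlikely to be reached. Let $|x_t|>\Lambda^{-2}$, fix the unforced random choices, and run $n$ steps without forcing. Some observation then has modulus at least $\Lambda^{-4}$. Otherwise all inputs and outputs would be $O(\Lambda^{-2.5})$, contradicting observability. That observation has level at least $-3$, so forcing at its slot makes the time not quiet. Hence each stretch of $n$ steps ends the wait with conditional probability at least $q(1-q)^{Mn}$.

*Step 2: (Entering a script)* At the time that is not quiet, all observations have level at most 0. Given the past and the forcing at this time, a call of level at least 0 is made with probability at least $p_c$. If none is made, declare a *failure* and end the round after this step.

Otherwise, let $k\in\{0,1,2,3\}$ be the highest level called. Take a script that starts with the set of channels calling at level $k$, and shift time by a multiple of $r$ to match it. The state and all other inputs are $O(\Lambda^{k-0.6})$. We maintain the estimate
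$$|x_t-\Lambda^kX_t^\alpha|\le C\Lambda^{k-0.6},\qquad t\le T_1.\tag{5.3}$$
If a forced call occurs at any later time, we end the round right after it.

Suppose that (5.3) holds at a later time $t<T_1$. A channel with $Y^\alpha_{i,t}\ne0$ is in the corresponding window, and picks the script's instruction with probability at least $1/D$. A channel with $Y^\alpha_{i,t}=0$ observes $O(\Lambda^{k-0.6})$. It either calls at level $k$ or applies an input of size $O(\Lambda^{k-0.6})$.

In the general case, if a channel picks a wrong instruction or makes such a call, declare a failure and end the round after this step. In the nonresonant case there is no wrong instruction, and Property 3′ lets us pass to a script that contains the calls made. In both cases, (5.3) propagates unless the round ends. The total probability of failure is at most $1-p_0$.

*Step 3: (Descent)* From $T_1$ on, as long as the channels are in the windows of the script, the error follows the stable periodic closed loop. Thus
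$$|x_t-\Lambda^kX^\alpha_t|\le C\Lambda^{k-0.6}\rho^t+C\Lambda^{-\ell-1}.$$
For $t\le T_2$ this is $o(\epsilon\Lambda^k\rho^t)$, uniformly as $m\to\infty$. By induction, the channels stay in these windows until $T_2$, when we end the round.

*Step 4: (Contraction)* The final state is $O(\Lambda^{3-\ell})$ after a completed descent, $O(\Lambda^3)$ after a failure, and $O(\Lambda^7)$ after an interrupting forced call. Fix a large $m$. Then
$$\mathbb E\frac{|x_\tau|^s}{|x_0|^s}\le\max\Big\{\Lambda^{-0.2s},\ p_0\Lambda^{(5-\ell)s}+(1-p_0)\Lambda^{5s}\Big\}+qMT_2\Lambda^{9s}+\Lambda^{1.2s}\,\mathbb P\{\text{time limit}\}.$$
The second entry of the maximum equals 1 at $s=0$, and its derivative there is $(5-p_0\ell)\log\Lambda<0$. So the maximum is less than 1 for small $s>0$, and for every $s>0$ if $p_0=1$. Fix such an $s$. Choosing $q$ small and then $L_1$ large gives $\theta_0<1$, with $L=L_1+T_2$.

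*Step 5: (Iteration)* Constants may now depend on $m$. If $x_0\ne0$ and $d_t\le\Lambda^{-\ell-1}|x_0|$ for $t<L$, scaling by a power of $\Lambda$ gives (5.2). Otherwise take $\tau=L$, so that $|x_\tau|\le C\max_{t<L}d_t$ by the linear bound on the inputs. In every case,
$$\mathbb E|x_\tau|^s\le\theta_0|x_0|^s+C\sum_{t<L}d_t^s.$$
Let $\tau_0<\tau_1<\cdots$ be the starting times of successive rounds, and choose $\omega>1$ with $\omega^L\theta_0\le1$. Then
$$\omega^{\tau_j}|x_{\tau_j}|^s-C\sum_{l<j}\ \sum_{\tau_l\le t'<\tau_l+L}\omega^{t'}d_{t'}^s$$
is a supermartingale, and each $t'$ appears in at most $L$ inner sums. Stop at the first $\tau_j>t-L$, and use the linear bound for the remaining steps. This gives (5.1) with $\theta=1/\omega$. ∎

## 6. LQG Teams

*Proof of Theorem 2.4, Part 2.*

*Step 1: (Cascade)* Use the strategies of Proposition 5.1 on each block that has channels. The other blocks satisfy (5.1) because they are stable. By Jensen's inequality, an estimate of the form (5.1) for one exponent implies one for every smaller exponent, so a common $s$ can be used.

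The disturbances of a block are linearly bounded by the noises and the higher blocks. They are independent of the block's own randomization. Conditioning on them and proceeding down the chain gives
$$\mathbb E\big[|\mathbf X_t|^s\,\big|\,\mathbf X_0=x\big]\le C\theta^t|x|^s+C$$
for some $\theta<1$. Let $\mathsf P$ be the transition kernel and put $F(x)=1+|x|^s$. Then $\mathsf P^{t_*}F\le F/4+C$ for some $t_*$.

*Step 2: (Purification)* Partition each observation space into cubes of side $\delta\le1$. On each cube, choose a Borel map $\gamma^i$ that sends the uniform distribution to the average of $\pi^i(\cdot|y)$ over the cube. We may keep $|\gamma^i(y)|\le C(1+|y|)$, with $C$ independent of $\delta$.

A Gaussian density with fixed covariance is within $C\delta$ in $L^1$ of its cubewise average, uniformly in its mean. Hence the new kernel $\mathsf P_\delta(x,\cdot)$ is within $C\delta$ of $\mathsf P(x,\cdot)$ in total variation, uniformly in $x$. Both kernels map $F^2$ to a function bounded by $CF^2$. By the Cauchy–Schwarz inequality,
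$$|(\mathsf P_\delta-\mathsf P)f|\le C\sqrt\delta\,F\quad\text{whenever }|f|\le F .$$
For small $\delta$, telescoping gives $\mathsf P_\delta^{t_*}F\le F/2+C$. This bounds the moments. The Gaussian process noise makes the chain irreducible and aperiodic, and makes compact sets small. Geometric ergodicity follows from the drift criterion [20, Theorem 15.0.1]. ∎

*Proof of Theorem 2.5.* Statement 1 implies Statement 2 by Part 1 of Theorem 2.4. Statement 2 implies Statement 3 by Part 2 with $s=2$, and the resulting strategies also have finite steady-state cost. Statement 3 clearly implies Statement 1.

For attainment we use the weak* topology on strategies, as in [3, 4]. Take a minimizing sequence $\pi_k$ with invariant laws $\mu_k$. Each $\mu_k$ is the convolution of the noise law with a member of a tight family. Along a subsequence the densities converge pointwise to a density, so $\mu_k\to\mu$ in total variation.

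Compactify each action space by one point, and pass to a subsequence along which $\pi_k^i\to\pi^i$ weak*, relative to Lebesgue measure on the observation space. Gaussian densities are integrable, so the conditional law of $\mathbf U^i$ given $\mathbf X=x$ converges weakly for each $x$. The actions are conditionally independent. Hence the joint law of the state and the actions converges weakly to the one induced by $\mu$ and $\pi$.

The stage cost, extended by $+\infty$, is lower semicontinuous. The limiting cost is therefore at most the infimum, and $\pi$ puts no mass at infinity for almost every observation. Passing to the limit in the invariance equation shows that $\mu$ is invariant under $\pi$. ∎

## 7. Examples

In both examples the agents are scalar. The plant is the direct sum of minimal realizations of two nonzero transfer functions, from $u^2$ to $y^1$ and from $u^1$ to $y^2$.

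Such a plant is a single block. Indeed, a nonzero invariant subspace is visible to some agent, so it contains that agent's input vector. It is then visible to the other agent, so it contains both input vectors and is the whole space.

### 7.1. A Team with an Arbitrary Nonzero Real Fixed Mode

For distinct nonzero real numbers $a$ and $b$, let
$$y^1=\frac1{z-b}\,u^2,\qquad y^2=\frac{z(z-b)}{(z-a)^3}\,u^1 .$$
The characteristic polynomial of $A_K$ is $(z-b)\big((z-a)^3-K^1K^2z\big)$. Thus $b$ is a fixed mode, and $\det A_K=a^3b$. The team is nonresonant, because $(z-a)^3/z$ is not invariant under any nontrivial rotation of $z$.

By Theorem 2.5, stationary memoryless strategies achieve finite average cost **if and only if $|a^3b|<1$**. When $|b|\ge1$, no decentralized linear time-invariant controller of any order stabilizes this plant [5].

For $b=1$, no deterministic stationary strategies make the origin of the noise-free plant asymptotically stable. If the origin is an equilibrium, then $\gamma^2(0)=0$. Every constant value of $y^1$ then gives an equilibrium, because a constant $u^1$ produces $y^2=0$ in steady state.

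### 7.2. A Team That Needs the Noise: Proof of Theorem 2.6

Let $\mu\approx-0.682$ be the real root of $\mu^3+\mu+1=0$, and write
$$p(\sigma)=1+\sigma^2+\sigma^3=(1-\mu\sigma)\,p_1(\sigma).$$
The roots of $p_1$ have modulus $|\mu|^{1/2}$. Put $p_2(\sigma)=p_1(\mathrm i\sigma)p_1(-\sigma)p_1(-\mathrm i\sigma)$. This is a real polynomial of degree 6, and $p_1(\sigma)p_2(\sigma)=\nu(\sigma^4)$ for a real quadratic $\nu$. With $a=1.05$, define the plant by
$$\begin{aligned}(1-a\sigma^4)^2\,y^1&=\sigma^4p(\sigma)\,u^2,\\(1-\mu\sigma)(1-a\sigma^4)^4\,y^2&=\sigma^4(1-\sigma^4)\,p_2(\sigma)\,u^1 .\end{aligned}\tag{7.1}$$
In each line the two polynomials are coprime, and the realizations have orders 8 and 17. We have
$$\det(I-\sigma A_K)=(1-\mu\sigma)\big[(1-a\sigma^4)^6-K^1K^2\sigma^8(1-\sigma^4)\nu(\sigma^4)\big].$$
So $\mu$ is the only fixed mode, and $|\det A_K|=|\mu|a^6\approx0.914$. Assumption 2.1 and Condition **V** hold.

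Now fix Borel maps $\gamma^1,\gamma^2$, and put $y_*=3\gamma^2(0)/(1-a)^2$. Consider the auxiliary plant of order 6 given by
$$(1-a\sigma)^2Y^1=\sigma U^2,\qquad(1-a\sigma)^4Y^2=\sigma(1-\sigma)\nu(\sigma)U^1,$$
with the feedback
$$U^1=\gamma^1(y_*+Y^1)-\gamma^1(y_*),\qquad U^2=\gamma^2(Y^2)-\gamma^2(0).$$
Under any static gains, this plant has determinant of modulus $a^6>1$. By Lemma 3.1, its closed loop expands volume by this factor. The points whose orbits stay in a given ball form a null set, so there is an unbounded trajectory.

For this trajectory, let a hat denote the sequence obtained by placing term $k$ at time $4k$ and zeros elsewhere. Set
$$y^1=y_*+p(\sigma)\hat Y^1,\qquad y^2=\hat Y^2 .$$
The nonzero coefficients of $p$ all equal 1, and its exponents $0,2,3$ are distinct modulo 4. Therefore
$$\gamma^1(y^1)=\gamma^1(y_*)+p(\sigma)\hat U^1,\qquad \gamma^2(y^2)=\gamma^2(0)+\hat U^2 .$$
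Substitution shows that (7.1) holds at all large times with $u^i=\gamma^i(y^i)$. By minimality, these sequences come from a state trajectory of the closed loop. Its inputs or outputs are unbounded, and the two input vectors are independent. Hence its state is unbounded. ∎

Along this trajectory Agent 1 sees each signal three times and must answer identically each time. It therefore never excites the stable mode $\mu$, without which the plant expands volume.

## 8. Conclusion

When zero is not a fixed mode, an LQG team with no sharing and no recall does not need a clock to achieve stochastic stability. If it is also nonresonant, it does not need one to achieve finite average quadratic cost. Theorem 2.6 shows that the first conclusion cannot be obtained by stabilizing the noise-free plant and appealing to robustness.

We have not determined whether Condition **V** gives finite second moments for every resonant team. The plant (7.1) is a test case, for which we obtain only a moment of some positive order. Our sufficiency results do not cover a fixed mode at zero. Finally, the constructed strategies use very large inputs, and we do not estimate how their cost compares with the optimum.

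## Appendix A. Proof of Lemma 4.1

Run forward from $x$ with a separate gain at each slot. Let $\mathcal S^+$ consist of the slots with nonzero free output, together with all slots reachable from them along edges. Outside $\mathcal S^+$ the output vanishes for all gains.

At a slot in $\mathcal S^+$, the output is nonzero for suitable small gains. To see this, use gains only on a shortest path to the slot. The lowest-order term of the output is then the nonzero product along that path. By observability and the definition of $r$, the set $\mathcal S^+$ contains all sufficiently late slots.

The same argument applies backward from $x'$, since each step is invertible for small gains. The edges are now given by $c_iA^{\tau-1}b_j\ne0$ with $\tau\le0$. Because $A$ is invertible, a sequence $c_iA^{\tau-1}b_j$ that vanishes on half of an arithmetic progression vanishes on all of it. So the backward graph is strongly connected, with the same period and phases. We obtain a set $\mathcal S^-$ containing all slots sufficiently far before the terminal time.

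Take the terminal time large. Consider the affine space of trajectories from $x$ to $x'$ whose inputs vanish outside $\mathcal S=\mathcal S^+\cap\mathcal S^-$. No output at a slot of $\mathcal S$ vanishes identically on this space. For a slot in the first half of the interval, follow suitable gains to the midpoint, and then steer in $n$ steps onto the free trajectory ending at $x'$. The second half is symmetric.

A generic member of the space therefore has nonzero output throughout $\mathcal S$. Take $k=u/y$ on $\mathcal S$ and $k=0$ elsewhere. ∎

## Appendix B. Proof of Lemma 4.2

Let $d=\dim\mathcal V_0$. A *word* is a transition map $\mathcal V_0\to\mathcal V_0$ produced by a finite sequence of gains. For a word $\Phi$ with eigenvalues $|z_1|\ge\dots\ge|z_d|$, put $\varrho_j=|z_1\cdots z_j|$ and $\varrho_0=1$. Thus $\varrho_j$ is the spectral radius of $\wedge^j\Phi$.

Call a real vector $(e_0,\dots,e_d)$ with $e_0=0$ *attainable* if some word and some $\kappa>0$ satisfy $\varrho_j<\exp(\kappa e_j)$ for $1\le j\le d$. By (4.1), there is an attainable vector with $e_d<0$.

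We claim that, for $0<k<d$, replacing $e_k$ by $(e_{k-1}+e_{k+1})/2$ preserves attainability. If $|z_k|=|z_{k+1}|$, then $\varrho_k^2=\varrho_{k-1}\varrho_{k+1}$, and the same word works.

Otherwise, let $\Pi$ be the spectral projection for the first $k$ eigenvalues. By Lemma 4.1, some word $\Xi$ maps a nonzero vector of $\operatorname{im}\Pi$ into $\ker\Pi$. Hence $\wedge^k(\Pi\Xi\Pi)=0$. The power $\wedge^k\Phi^l$ equals $(z_1\cdots z_k)^l\wedge^k\Pi$ plus a remainder with exponential rate at most $\varrho_{k-1}|z_{k+1}|$. Therefore
$$\limsup_{l\to\infty}\|\wedge^k(\Phi^l\Xi\Phi^l)\|^{1/l}\le\varrho_{k-1}\varrho_{k+1}.$$
For each $j\ne k$, the corresponding limit is at most $\varrho_j^2$. The word $\Phi^l\Xi\Phi^l$, with $l$ large and $2l\kappa$ in place of $\kappa$, proves the claim.

Repeated sweeps of these averagings converge to the linear profile $e_j=je_d/d$. After finitely many, $e_1<0$. The corresponding word has spectral radius less than 1, and we repeat its gains periodically. ∎

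## Appendix C. Proof of Lemma 4.3

We use the following theorem of Pólya and Bézivin [21]. *If a linear recurrence sequence over a field of characteristic zero takes values in $\Gamma\cup\{0\}$, where $\Gamma$ is a finitely generated multiplicative group, then for some modulus it is eventually zero or geometric on each residue class.*

Let $\mathcal B$ be the set of input-output sequences of trajectories on $\mathbb Z$. By observability, $\mathcal B$ is defined by $\mathbb F$-linear relations, each involving finitely many slots. By the independence of $\mathcal H$, keeping only the slots with a given $\eta$ and setting the others to zero turns an imitation into another imitation. So we may assume that $\mathcal H=\{1\}$.

*Step 1: (Geometric structure)* An imitation is an orbit of $\bar A=A+\sum_i(\bar u_i/\bar y_i)b_ic_i$. Choose a multiple $P$ of $r$ such that no ratio of distinct nonzero eigenvalues of $\bar A^P$ is a root of unity.

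Each sequence $k\mapsto y_{i,t+kP}$, $k\in\mathbb Z$, is an exponential polynomial in these eigenvalues. By the quoted theorem, it is zero or geometric on an infinite subprogression. Distinct eigenvalues have distinct powers, so it is zero or geometric on all of $\mathbb Z$. In the second case its ratio is $\rho^a$ for some $a\in r\mathbb Z$. We must exclude $a<0$.

Suppose that some $a<0$ occurs. Apply to the orbit the spectral projection of $\bar A^P$ for $\rho^a$. This keeps the sequences with that ratio and removes the others. We get a nonzero imitation that equals $\rho^{\psi_i(t)}(\bar u_i,\bar y_i)$ on a $P$-periodic set of slots and vanishes elsewhere, where
$$\psi_i(t+P)=\psi_i(t)+a .$$
Define a linear map $\Psi$ on input-output sequences. On this set of slots, its value at $(i,t)$ is the value of its argument at $(i,\psi_i(t))$. Elsewhere its value is zero.

*Step 2: ($\Psi$ maps free trajectories to free trajectories)* The map $\Psi$ sends the spiral into $\mathcal B$. Since $\rho,\bar u$ are algebraically independent, it sends every sequence $\big(z^tu_i,\ z^t(G(z)u)_i\big)$ into the complexification of $\mathcal B$. Multiplying by a power of $z$ and integrating over a large circle shows that $\Psi$ sends every impulse response into $\mathcal B$.

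By controllability, a free trajectory agrees on any right half-line with a finite combination of impulse responses. Since $\mathcal B$ is closed under pointwise limits, $\Psi$ sends free trajectories into $\mathcal B$. Their images have zero input, so they are free.

*Step 3: (Injectivity)* Suppose that some slot is not of the form $(i,\psi_i(t))$. The image of the impulse response at that slot has zero input. Its output vanishes for large $t$, because $\psi_i(t)\to-\infty$. By observability and the invertibility of $A$, the image is zero.

Hence the successors of this slot in the graph are missed as well. Iterating, all sufficiently late slots are missed. This is impossible, since the set of slots $(i,\psi_i(t))$ is nonempty and invariant under shifts by $\pm a$. So no slot is missed, and $\Psi$ is injective.

*Step 4: (Volume)* For $\varrho>0$, let $E_\varrho$ be the space of free trajectories whose outputs are $O(|t|^n\varrho^t)$ as $|t|\to\infty$. It corresponds to the sum of the generalized eigenspaces of $A^r|_{\mathcal V_0}$ with eigenvalues of modulus $\varrho^r$. The map $\Psi$ sends $E_\varrho$ injectively into $E_{\varrho^{a/P}}$. Summing dimensions shows that these maps are onto. Thus
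$$\sum_\varrho\dim E_\varrho\,\log\varrho=\frac aP\sum_\varrho\dim E_\varrho\,\log\varrho .$$
Since $a<0$, the sum is zero. Then $|\det A|=1$, contradicting (4.1). ∎

## Appendix D. Proof of Lemma 4.4

In the general case, take the $a_i$ linearly independent over $\mathbb F$, so that $\sum_{i\in I}a_ib_i\ne0$ for nonempty $I$. By Lemma 4.1, steer each such state onto a multiple of the spiral, choosing algebraically independent multiples. Properties 1 and 3 hold by construction, and Property 2 holds for large $T_1$.

Now let the team be nonresonant.

*Step 1: (Aperiodic loops)* Choose channel gains $g_1,\dots,g_M$ that are algebraically independent over $\mathbb F$ and for which $A_g=A+\sum_ig_ib_ic_i$ has the property in Definition 2.3. Almost every choice will do. Put $H_{ij}=\sum_{\tau\ge1}c_iA_g^{\tau-1}b_j\sigma^\tau$.

Fix $i$. Let $H'$ be the same matrix with $g_i$ replaced by zero, and put $\mathbb F'=\mathbb F(g_l:l\ne i)$ and $h=H'_{ii}$. Then
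$$H_{ij}=\frac{H'_{ij}}{1-g_ih}.$$
Each $H'_{ij}$ is nonzero, as one sees from a shortest walk of positive length from $j$ to $i$.

The roots of $h(\sigma)=1/g_i$ are transcendental over $\mathbb F'$. Their reciprocals are therefore eigenvalues of $A_g$ that are not fixed modes. By nonresonance, $h(\zeta\sigma)\ne h(\sigma)$ for each root of unity $\zeta\ne1$. In particular, $r=1$.

*Step 2: (A degree estimate)* Let $d\ge1$ be the order of $h$ at zero. We claim that, for nonzero $f\in\mathbb F'((\sigma))$,
$$\deg_{g_i}\ [\sigma^t]\frac f{1-g_ih}=\frac td+O(1)\quad\text{as }t\to\infty.\tag{D.1}$$
In particular, these coefficients are eventually nonzero.

After a shift, assume that $f$ has order zero. Write $h=h_d\sigma^d\tilde h$ with $\tilde h(0)=1$. The coefficient of $g_i^k\sigma^{kd+l}$ is $h_d^kp_l(k)$, where $p_l(k)=[\sigma^l]f\tilde h^k$ is a polynomial in $k$. It suffices to find, in each residue class modulo $d$, an $l$ with $p_l\not\equiv0$.

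If the class of $l_0$ had none, then
$$\sum_{\zeta^d=1}\zeta^{-l_0}f(\zeta\sigma)\,\tilde h(\zeta\sigma)^k=0\quad\text{for all }k\ge0 .$$
The series $\tilde h(\zeta\sigma)$ are distinct by Step 1. Vandermonde's determinant then gives $f=0$, a contradiction.

*Step 3: (Finitely many patterns of calls)* Take the $a_i$ linearly independent over $\mathbb F(g)$. A *run* is a trajectory with $x_0=0$ and
$$u_{i,t}=g_iy_{i,t}+a_i\chi_{i,t},\qquad \chi_{i,t}\in\{0,1\},\qquad \chi_{i,t}y_{i,t}=0,$$
where some $\chi_{i,0}$ equals 1. Its outputs are $y_i=\sum_ja_jH_{ij}\chi_j$. By (D.1), only finitely many of them vanish.

The patterns $\chi$ of runs form a compact set in the product topology. Each is isolated, because a run that agrees with it beyond its last zero output agrees with it forever. Hence there are finitely many runs $\alpha$.

Suppose that $y^\alpha_{i,t}=y^\beta_{i,t'}$ with $t$ large. Comparing the coefficients of some $a_j$ with $\chi_j^\alpha\ne0$, we see from (D.1) that $t-t'$ is bounded. For each fixed lag $l$, the vector $\chi^\alpha-\sigma^l\chi^\beta$ is nonzero unless $l=0$ and $\alpha=\beta$. Applying (D.1) to this difference leaves only finitely many coincidences. So there is $T_0$ such that each output at a time $t\ge T_0$ is nonzero and differs from all other outputs of its channel in all runs.

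*Step 4: (Joining the spiral)* Let $T_1=T_0+3n$. Script $\alpha$ follows run $\alpha$ until $T_0$ and is $\eta_\alpha$ times the spiral from $T_1$ on. The possible connecting inputs and multipliers $\eta_\alpha$ form an affine space. For any $t_*\in[T_0,T_0+2n]$ and any $\eta_\alpha$, controllability allows the script to follow its run until $t_*$ and to be on its spiral from $t_*+n$ on.

Let $(\alpha,t)\ne(\beta,t')$, with $t\ge t'$ and $t\ge T_0$. The affine function $Y^\alpha_{i,t}-Y^\beta_{i,t'}$ is not identically zero:

- If $t\le T_0+2n$, let both scripts follow their runs as long as possible.
- If $t>T_0+2n$, $\alpha=\beta$ and $t'\ge T_0+n$, take $t_*=T_0$, so that both values lie on the spiral.
- In the remaining cases, take $t_*=T_0+n$ and vary $\eta_\alpha$, which changes only the first value.

Similarly, $Y^\alpha_{i,t}$ is not identically zero. A generic point of the affine space avoids all these countably many equalities and has algebraically independent $\eta_\alpha$. Zero or repeated outputs then occur only before $T_0$, where the scripts are runs. Properties 1, 2 and 3′ follow. ∎

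## Appendix E. Proof of Lemma 5.2

Suppose that the lemma fails for arbitrarily large $m$. For each such $m$, let $t_1$ be the first time at which $|x_t|>\Lambda^{-0.6}$.

For $t<t_1$, let $e_{i,t}$ be the center of the window if channel $i$ executes an instruction of a window of level at least 0. Otherwise put $e_{i,t}=0$. Such a center is $O(\Lambda^{-0.6})$, so it comes from the spiral part of a script, and its level is at most $\ell$. When $e_{i,t}=0$, quietness shows that the output and the input are $O(\Lambda^{-1})$. Hence
$$(u_{i,t},y_{i,t})=e_{i,t}\,(\bar u_i/\bar y_i,\ 1)+O(\epsilon|e_{i,t}|+\Lambda^{-1}).\tag{E.1}$$
The main term has the form required of an imitation, with $\mathcal H=\{\eta_\alpha\lambda^k:0\le k\le\ell\}$.

Before $t_1$ we have $|x_{t+1}|\le C|x_t|+C\Lambda^{-1}$. By observability, after the first $n$ steps, $|x_t|$ is at most $C\Lambda^{-1}$ plus a constant times the largest $|e_{i,t'}|$ in the preceding $n$ steps. There is therefore a first time $t_*<t_1$ at which $|e_{i,t_*}|>\Lambda^{-0.7}$ for some $i$. Up to $t_*$ the state is $O(\Lambda^{-0.7})$. The distances from $t_*$ to the initial time and to $t_1$ both tend to infinity with $m$.

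Shift time by a multiple of $r$ so that $0\le t_*<r$. Rescale by a power of $\rho^r$ so that $|e_{i,t_*}|\in[\rho^r,1]$. Along a subsequence, $i$ and $t_*$ are constant and the rescaled states converge at every time. By (E.1), the limit is an imitation, and its output at $(i,t_*)$ is nonzero.

Lemma 4.3 gives $|y_{i,t_*-P}|\ge|y_{i,t_*}|$ for the limit. The rescaled centers lie in a fixed set that is discrete away from zero, so at these two slots they eventually equal their limits. Thus $|e_{i,t_*-P}|\ge|e_{i,t_*}|$ for large $m$, contradicting the choice of $t_*$. ∎
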